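# When memory acts as a diversity: generic identifiability of convolutive mixtures for analytic channel models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Low-rank structure in a convolutive channel can make blind separation possible without statistical assumptions on the sources. We determine which channel structures have this effect. Consider $R\ge2$ unconstrained sources, observed without noise by $I>R$ nonredundant sensors at $K$ generic frequencies. Their channels belong to one arbitrary complex analytic family with $n$ essential parameters. Let $\ell$ be the least dimension of a complex vector space that contains every channel up to a scalar filter. If $\ell>n+R$, the decomposition is generically unique as soon as $K>nR$. If $\ell<n+R$, there are generically infinitely many decompositions for every $K$. The uniqueness statement excludes one situation, in which it can fail: $R=I-1$ and the steering vectors at a generic frequency trace an algebraic curve of degree $I$. We also settle the case $\ell=n+R$ for polynomial families. The applications include exact limits for low-rank space-time channels, and identifiability for physical channels without low-rank structure.**

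***Index Terms*—convolutive mixtures, source separation, generic uniqueness, diversity, trisecant lemma, array processing.**

## I. Introduction

In the frequency domain, a convolutive mixture of $R$ sources recorded by $I$ sensors takes the form

$$\mathbf x_k=\mathbf h(\theta_1,\omega_k)s_{k1}+\cdots+\mathbf h(\theta_R,\omega_k)s_{kR}\in\mathbb C^I,\qquad k=1,\dots,K.\tag{1}$$

The channel model $\mathbf h$ and the frequencies $\omega_k$ are known. The parameters $\theta_r$ and the source matrix $\mathbf S=(s_{kr})$ are unknown, and $\mathbf S$ is unconstrained. For example, (1) is exact when each source sends a burst of $K$ symbols and the whole response is recorded.

For unstructured Finite Impulse Response (FIR) channels of equal length, subspace methods determine the sources only up to a constant $R\times R$ matrix [1], [15], [19]. Low-rank channel structure can make the separation unique [17], [6]. Sørensen, Van Eeghem and De Lathauwer [18] showed that for convolutive canonical polyadic and block term models, the remaining matrix follows from a coupled tensor decomposition. They also found two models in which space and time diversity suffice, because channel memory supplies a third mode. A related phenomenon was conjectured for pure shifts in [13].

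These results concern particular models. General results are available when $\mathbf h$ does not depend on frequency [20], [14]. In that case Domanov and De Lathauwer [7] used the trisecant lemma to prove generic uniqueness for $R\le I-n-1$ in a large class of models with $n$ parameters. Memory creates a new difficulty. Two decompositions may differ by a matrix of arbitrary filters, and outside the FIR setting no degree bound forces this matrix to be constant.

Our main contribution is an identifiability theorem for arbitrary analytic models. Apart from the exceptional and boundary cases specified in Theorem III.1, a mixture of $R\ge2$ sources is generically identifiable from enough frequencies exactly when

$$R\le\min(I-1,\ \ell-n-1).\tag{2}$$

Here $\ell$ is the linear dimension of the model, defined in Section II-A. Memoryless models have $\ell=I$, whereas memory can raise $\ell$ to infinity. Thus memory acts as a diversity to the extent that it moves the channel family away from a linear space. Low rank is one way to achieve this.

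The proof starts from the tangent space argument behind the classical trisecant lemma [5]. The new step shows that, outside the exceptional case, any ambiguity forces a rescaling of the channels in which the ambiguity no longer depends on frequency.

Section II collects the tools. Section III states and proves the theorem, Section IV applies it to array processing, and Section V concludes.

*Notation:* The derivative with respect to the channel parameters in the direction $\xi$ is $\partial_\xi$. The exterior product is $\wedge$, and $[\mathbf v]$ is the projective point defined by $\mathbf v$. The $i$th entry of $\mathbf h$ is $h^{(i)}$. We write $f\sim g$ if $f/g$ is a nonzero complex number.

## II. Algebraic Prerequisites

### A. Channel models

A *channel model* is a holomorphic map $\mathbf h:\Theta\times\Omega\to\mathbb C^I$, where $\Theta\subset\mathbb C^d$ and $\Omega\subset\mathbb C^e$ are connected open sets. It is *polynomial* if $\Theta=\mathbb C^d$ and $\mathbf h$ is polynomial in $\theta$.

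Let $\mathbb F$ be the field of quotients of holomorphic functions on $\Omega$. Its elements are the *scalar filters*. Each channel $\mathbf h(\theta)=\mathbf h(\theta,\cdot)$ is a vector in $\mathbb F^I$. Two nonzero vectors are *equivalent* if they differ by a scalar filter. We assume that the channels span $\mathbb F^I$. Otherwise some sensor output is a known filtered combination of the others and can be discarded.

We use three invariants.

- The number of *essential parameters* $n$ is the maximal dimension over $\mathbb C$ of the span of the derivatives $\partial_\xi\mathbf h(\theta)$ modulo $\mathbb F\mathbf h(\theta)$, taken over all nonzero channels.
- The number $\nu$ is the corresponding maximum for spans over $\mathbb F$. It is the dimension of the family of steering directions $[\mathbf h(\theta,\omega)]$ at a generic frequency.
- The *linear dimension* $\ell$ is the least dimension of a complex subspace $U\subset\mathbb F^I$ that contains a vector equivalent to each nonzero channel. Thus $I\le\ell\le\infty$.

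The model is *exceptional* if, for generic $\omega$, the Zariski closure of its steering directions is a curve of degree $I$ in $\mathbb P^{I-1}$.

### B. Generic properties

A set is *thin* if it lies in a countable union of complex submanifolds of positive codimension. A property is *generic* if it holds outside a thin set. Thin sets have measure zero, also when some coordinates are restricted to real values. Our uniqueness statements therefore apply to real delays and frequencies.

Filters that depend on parameters will be quotients of holomorphic functions of parameters and frequency, evaluated at generic parameters. We often use the fact that a generic channel avoids any given proper subspace of $\mathbb F^I$.

**Lemma II.1.**

*(a) Let a complex linear map $A(\theta):\mathbb C^N\to\mathbb F^M$ depend holomorphically on $\theta$ in a connected open set. Outside a proper analytic subset, its rank is maximal and its kernel is spanned by vectors that are holomorphic on the whole set. These vectors can be taken polynomial if $A$ is polynomial.*

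*(b) Let $Z$ be a countable union of locally closed analytic sets and $\pi$ a holomorphic map. Either $\pi(Z)$ is thin, or $\pi$ has a holomorphic section into $Z$ over some open set.*

*(c) Near a point where the maximum $n$ is attained, there are coordinates on $\Theta$ in which $[\mathbf h(\theta)]$ is an injective function of the first $n$ coordinates.*

These facts are standard [11]. For (a), evaluate at finitely many frequencies and use minors. For (b), stratify $Z$ into manifolds on which $\pi$ has constant rank. For (c), apply the constant rank theorem to the values of the ratios of entries of $\mathbf h$. Fixing the last $d-n$ coordinates in (c) gives a *slice*.

**Lemma II.2.** *Let $T\neq0$ be a finite-dimensional complex subspace of a vector space over $\mathbb F$. If $f\in\mathbb F$ and $fT\subset T$, then $f\in\mathbb C$.*

*Proof.* Multiplication by $f$ has an eigenvector in $T$, so $f$ equals the eigenvalue. ∎

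**Lemma II.3.**

*(a) Suppose that a finite-dimensional space $U$ contains a vector equivalent to $\mathbf h(\theta)$ for a non-thin set of $\theta$. Then $\ell\le\dim U$, and there is a nonzero holomorphic map $\mathbf u=g\mathbf h:\Theta\to U$. It can be taken polynomial if the model is.*

*(b) If the ratios $h^{(i)}(\theta)/h^{(1)}(\theta)$ lie in one finitely generated extension of $\mathbb C$ for a non-thin set of $\theta$, then $\ell<\infty$. Conversely, if $\ell<\infty$, all ratios of entries of all channels lie in one such field.*

*Proof.* For (a), apply Lemma II.1(a) to $\mathbf u\mapsto\mathbf u\wedge\mathbf h(\theta)$ on $U$. For (b), clear denominators, so that the entries are polynomials in the generators of the field. One of the countably many degree bounds holds on a non-thin set, and (a) applies. For the converse, take the field generated by the entries of a basis of $U$. ∎

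### C. Linear sections and planar webs

**Theorem II.4** ([2], [12]). *Let $X\subset\mathbb P^N$ be an irreducible complex variety that lies in no hyperplane.*

*(a) A general linear space of codimension at most $\dim X$ is spanned by its intersection with $X$. If the codimension equals $\dim X$, the intersection consists of $\deg X$ points in linearly general position.*

*(b) Projection from a general point of $X$ preserves its dimension unless $X=\mathbb P^N$. It lowers the degree by one if $X$ has codimension at least two.*

Consider three smooth analytic arcs in $\mathbb P^2$ that meet a line transversally at distinct points. A point on the first arc and a point on the second determine a collinear point on the third. This local operation is a *planar three-web*, and the arcs are a *linearization* of it. The web is *hexagonal* if the operation is addition in suitable coordinates.

**Theorem II.5** (see [3], [9], [16]).

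*(a) (Graf and Sauer.) If the web is hexagonal, the three arcs lie on a cubic curve.*

*(b) (Gronwall, Bol, Borůvka.) A non-hexagonal web has only finitely many linearizations up to projective transformations.*

## III. Identifiability of Convolutive Mixtures

### A. Main result

We call the decomposition (1) *unique* if every decomposition of the same data with at most $R$ terms from the model has, after a permutation, equivalent channels and the same terms. Genericity refers to the true parameters, sources and frequencies. Competing decompositions are arbitrary.

If $R\ge I$, any generic choice of channels fits the data. We therefore assume $2\le R\le I-1$.

**Theorem III.1.** *Consider a channel model and let $2\le R\le I-1$. If $R=I-1$, assume that the model is not exceptional.*

*(i) If $\ell>n+R$, there is an integer $K_0$ with*

$$\frac{nR}{I-R}\le K_0\le nR\tag{3}$$

*such that (1) is generically unique for $K>K_0$ and generically has infinitely many inequivalent decompositions for $K<K_0$.*

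*(ii) If $\ell<n+R$, then (1) generically has infinitely many inequivalent decompositions for every $K$.*

*(iii) Let $\ell=n+R$ and let the model be polynomial. Let $X\subset\mathbb P^{\ell-1}$ be the closure of the points $[\mathbf u(\theta)]$, with $\mathbf u$ as in Lemma II.3(a) and $\dim U=\ell$. If $\deg X=R$, the conclusion of (i) holds. Otherwise (1) is generically not unique, for every $K$.*

The integer $K_0$ is given by the rank test in Proposition III.2.

### B. From the samples to the channel subspace

For a generic tuple $\boldsymbol\theta=(\theta_1,\dots,\theta_R)$, put $\mathbf h_r=\mathbf h(\theta_r)$ and

$$\Lambda=\operatorname{span}_{\mathbb F}(\mathbf h_1,\dots,\mathbf h_R),\qquad T_r=\{\partial_\xi\mathbf h_r \bmod\Lambda:\ \xi\in\mathbb C^d\}.$$

The complex space $T_r$ is identified with the complex column span of the matrix $\mathbf P_r$ defined by

$$\mathbf P_r\xi=\mathbf h_1\wedge\cdots\wedge\mathbf h_R\wedge\partial_\xi\mathbf h_r .$$

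By symmetry the spaces $T_r$ have a common generic dimension $m\le n$. Moreover $m\ge1$. Indeed, $\mathbf h_1$ and one of its derivatives are independent over $\mathbb F$, and adding $R-1\le I-2$ generic channels preserves independence. Replacing $\mathbf h(\theta)$ by $g(\theta)\mathbf h(\theta)$ replaces $T_r$ by $g(\theta_r)T_r$.

An *extra channel* is a nonzero channel in $\Lambda$ that is equivalent to none of the $\mathbf h_r$. We call the model *ambiguous* if $m<n$ or if extra channels exist for a non-thin set of tuples.

Let $\mathbf Z_K$ be the complex block matrix whose $(k,r)$ block is $s_{kr}\mathbf P_r(\omega_k)$. The next proposition follows the known principle that one more generic measurement turns local into global identifiability (cf. [4]).

**Proposition III.2.**

*(a) If the generic rank of $\mathbf Z_K$ is less than $nR$, there are generically infinitely many inequivalent decompositions. This holds for all $K$ if $m<n$.*

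*(b) If the model is not ambiguous, there is a least $K_0$ for which $\mathbf Z_{K_0}$ has generic rank $nR$. It satisfies (3), and (1) is generically unique for $K>K_0$.*

*Proof.* A vector $(\xi_1,\dots,\xi_R)$ is annihilated by all possible block rows exactly when $\mathbf P_r\xi_r=0$ for all $r$. Hence each generic sample raises the rank, by at least $1$ and at most $I-R$, until it reaches $mR$. This gives (3) when $m=n$.

For fixed generic frequencies, the map $\Phi:(\boldsymbol\theta,\mathbf S)\mapsto(\mathbf x_k)_k$ has generic rank $KR+\operatorname{rank}\mathbf Z_K$. In case (a), its restriction to slices has fibers of positive dimension. The channels vary along these fibers, because they determine $\mathbf S$ from the data. This proves (a).

For (b), first take $K=K_0$ and put $\rho=(K_0+n)R$. The points where $\Phi$ has rank less than $\rho$ are mapped into countably many manifolds of dimension less than $\rho$. For generic true parameters, the entire fiber therefore consists of points of rank $\rho$. It is a manifold with countably many components.

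At a generic point, vectors in the kernel of $d\Phi$ satisfy $\mathbf h_r\wedge\partial_{\xi_r}\mathbf h_r=0$, since $m=n$. By continuity this holds at every point of rank $\rho$. Thus each $[\mathbf h_r]$ is constant, where defined, on each component of the fiber. The competing decompositions consequently span only countably many subspaces $\Lambda'$.

If $\Lambda'\not\supset\Lambda$, choose a holomorphic covector $\mathbf w$ that annihilates $\Lambda'$ but not $\Lambda$. A further generic sample has $\mathbf w(\omega)^T\mathbf x\ne0$ and excludes $\Lambda'$. For $K>K_0$, the set on which such a competitor survives is therefore null, and hence thin by Lemma II.1(b).

So generically $\Lambda'=\Lambda$. As there is no extra channel, the competing channels are equivalent to the true ones up to order. The terms agree because the vectors $\mathbf h_r(\omega_k)$ are independent for each $k$. ∎

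### C. Ambiguity aligns the tangent spaces

We call the model *aligned* if there is a nonzero filter $f(\boldsymbol\theta)$ such that $T_1=fT_2$ for generic $\boldsymbol\theta\in\Theta^R$.

**Lemma III.3.** *An ambiguous model is aligned. After relabeling the sources, one of the following holds.*

*(A) $m=n$, and on an open set of tuples there is a holomorphic map $\theta_0=\phi(\boldsymbol\theta)$ with*

$$\mathbf h(\theta_0)=\sum_{r=1}^R f_r\mathbf h_r,\qquad f_1f_2\ne0,\tag{4}$$

*for which $\partial\phi/\partial\theta_1$ and $\partial\phi/\partial\theta_2$ are invertible.*

*(B) $m<n$, and there is a holomorphic map $\xi:\Theta^R\to\mathbb C^d$ with*

$$\partial_\xi\mathbf h_1=\sum_{r=1}^R f_r\mathbf h_r,\qquad f_2\ne0.\tag{5}$$

*Proof.* If $m<n$, Lemma II.1(a) gives $\xi$ with $\partial_\xi\mathbf h_1\in\Lambda\setminus\mathbb F\mathbf h_1$ generically, which is (5). Differentiating (5) with respect to $\theta_r$ and reducing modulo $\Lambda$ gives

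$$f_rT_r\subset T_1,\qquad r\ge2.\tag{6}$$

Hence $f_2T_2=T_1$.

If $m=n$, apply Lemma II.1(b) to the pairs $(\boldsymbol\theta,\theta_0)$ for which $\mathbf h(\theta_0)$ is an extra channel. This gives (4). Let $T_0$ be the complex span of the derivatives of $\mathbf h$ at $\theta_0$, modulo $\Lambda$. Then $\dim T_0\le n$, and differentiation of (4) gives

$$f_rT_r\subset T_0,\qquad r\ge1.\tag{7}$$

Thus $f_1T_1=T_0=f_2T_2$. In particular, Lemma II.1(c) applies at $\theta_0$, and the first $n$ coordinates of $\phi$ have rank $n$ in each of $\theta_1$ and $\theta_2$. The other coordinates do not affect $[\mathbf h(\theta_0)]$. Replacing them locally by generic affine functions makes both Jacobians invertible.

It remains to make the alignment global. At a generic tuple, $T_1$ is a filter multiple of $T_2$ exactly when the map

$$\mathbb C^{d\times d}\ni\mathbf J\mapsto\operatorname{Vec}(\mathbf P_1\mathbf J)\wedge\operatorname{Vec}(\mathbf P_2)$$

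has a larger kernel than $\mathbf J\mapsto\mathbf P_1\mathbf J$. This holds on an open set. Lemma II.1(a) therefore gives a holomorphic $\mathbf J$ on $\Theta^R$ with

$$\mathbf P_1\mathbf J=f\mathbf P_2,\qquad f\neq0.\tag{8}$$

Hence the model is aligned. ∎

### D. Normalized ambiguous models are nearly linear

A *normalization* is a rescaling $\mathbf u(\theta)=g(\theta)\mathbf h(\theta)$ for which the spaces $T_1,\dots,T_R$ are generically equal. We denote their common value by $T$.

**Lemma III.4.** *Let $\mathbf u$ be a normalization. At a generic point, $\mathbf u$ and its derivatives span a complex space of dimension $n+1$. In case (A), the coefficients of (4), written in terms of $\mathbf u$, are complex numbers and $\ell\le n+R$. In case (B), $\ell<n+R$.*

*Proof.* Moving $\theta_1$ in the last $d-n$ coordinates of Lemma II.1(c) multiplies $\mathbf u_1$ and $T_1$ by a filter, and leaves $T_2$ unchanged. By Lemma II.2 this filter is a complex number. This proves the first claim.

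*Case (A).* Since $\partial\phi/\partial\theta_1$ is invertible, the tuple $(\theta_0,\theta_2,\dots,\theta_R)$ is generic too. It spans $\Lambda$, so $T_0=T_2=T$. By (7) and Lemma II.2, all $f_r$ are complex numbers.

Differentiate (4) with respect to $\theta_1$ and $\theta_2$. The derivatives of $\mathbf u_1$, of $\mathbf u_0$ and of $\mathbf u_2$ then have the same complex span modulo $\operatorname{span}_{\mathbb C}(\mathbf u_1,\dots,\mathbf u_R)$.

Fix all parameters except $\theta_2$. Let $U_0$ be the complex span of the derivatives of $\mathbf u_1$ and of the $\mathbf u_r$ with $r\ne2$. Its dimension is at most $n+R-1$. Modulo $U_0$, every derivative of $\mathbf u_2$ is a complex multiple of $\mathbf u_2$. Hence $\mathbf u_2$ stays on one complex line modulo $U_0$ as $\theta_2$ varies in an open set. Lemma II.3(a) gives $\ell\le n+R$.

*Case (B).* Write (5) in terms of $\mathbf u$. By (6) and Lemma II.2, $f_2,\dots,f_R$ are complex numbers. Let $U$ be the complex span of all values of $\mathbf u$. Solving (5) for $\mathbf u_2$ and varying $\theta_2$ gives

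$$U\subset\mathbb F\mathbf u_1+\operatorname{span}_{\mathbb C}(\partial\mathbf u_1,\mathbf u_3,\dots,\mathbf u_R),\tag{9}$$

where $\partial\mathbf u_1$ stands for all first derivatives. So $U$ has dimension at most $n+R-2$ modulo $\mathbb F\mathbf u_1$. Using two inequivalent choices of $\mathbf u_1$, we see that $U$ is finite-dimensional.

By Lemma II.1(a), $U\cap\mathbb F\mathbf u_1$ is generically spanned by holomorphic vectors $\lambda(\theta_1)\mathbf u_1$. Their derivatives lie in $U$, and by (9) the image of $U$ modulo $\Lambda$ lies in $T$. Hence $\lambda T\subset T$ and $\lambda\in\mathbb C$. Thus $\dim U\le n+R-1$. ∎

### E. Two spare sensors

**Lemma III.5.** *If $R\le I-2$, every aligned model has a normalization.*

*Proof.* Take $R+1$ generic parameters $\theta_0,\dots,\theta_R$. Let $T_r^+$ be the complex span of the derivatives of $\mathbf h_r$ modulo the $\mathbb F$-span of all $R+1$ channels. These spaces are nonzero because $R+1\le I-1$.

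Every $R$-element subset that contains $r$ and $s$ provides a filter $f_{rs}$ with $T_r^+=f_{rs}T_s^+$. By Lemma II.2, this filter is unique up to a complex factor. Up to such factors, $f(\theta_1,\theta_2,\dots)$ therefore does not depend on its last $R-2$ arguments, and

$$f(\theta_0,\theta_1)\,f(\theta_1,\theta_2)\sim f(\theta_0,\theta_2).$$

Fix a generic $\theta_0$ and put $g=f(\theta_0,\cdot)$. Then $g(\theta_1)T_1=g(\theta_2)T_2$, and the other equalities follow by symmetry. ∎

### F. One spare sensor

For $R=I-1$ the spaces $T_r^+$ vanish, and a different argument is needed. The matrices $\mathbf P_r$ are now row vectors.

**Lemma III.6.** *If $R=I-1$, $\nu\ge2$ and the model is ambiguous, then $\ell<\infty$.*

*Proof. Step 1: the channels are algebraic over a fixed field.* Let $E=\operatorname{span}_{\mathbb F}(\mathbf h_1,\mathbf h_3,\dots,\mathbf h_R)$. It has codimension two. Since $\nu\ge2$, the derivatives of $\mathbf h_1$ generically span $\mathbb F^I/E$ over $\mathbb F$.

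Let $\mathbb F_1$ be the field generated over $\mathbb C$ by the entries of $\mathbf h_1,\mathbf h_3,\dots,\mathbf h_R$ and of the first and second derivatives of $\mathbf h_1$. In case (B), relation (5) shows that the direction of $\mathbf h_2$ modulo $E$ is defined over $\mathbb F_1$. We claim that in case (A) it is algebraic over $\mathbb F_1$.

By adding a matrix whose columns lie in the complex kernel of $\mathbf P_1$, we may take $\mathbf J$ in (8) to be generically invertible. Relation (8) says that

$$\partial_{\mathbf J\xi}\mathbf h_1=f\,\partial_\xi\mathbf h_2+\sum_r a_r(\xi)\mathbf h_r,$$

with $a_r$ linear in $\xi$. Differentiation with respect to $\theta_1$ in the direction $\zeta$ gives

$$d^2\mathbf h_1(\zeta,\mathbf J\xi)+\partial_{(\partial_\zeta\mathbf J)\xi}\mathbf h_1\equiv(\partial_\zeta f)\,\partial_\xi\mathbf h_2+a_1(\xi)\,\partial_\zeta\mathbf h_1\pmod\Lambda .$$

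This identity is bilinear, so it extends to $\zeta,\xi\in\mathbb F^d$. Put $\xi=\mathbf J^{-1}\zeta$. The left side becomes

$$\mathbf q(\zeta)=d^2\mathbf h_1(\zeta,\zeta)+\partial_{\Gamma(\zeta)}\mathbf h_1,$$

where $\Gamma$ is a quadratic map with *complex* coefficients. The right side vanishes modulo $\Lambda$ when $\mathbf P_1\zeta=0$. Therefore the linear form $\mathbf P_1\zeta$ divides the cubic form

$$C(\zeta)=\det[\mathbf h_1,\ \partial_\zeta\mathbf h_1,\ \mathbf q(\zeta),\ \mathbf h_3,\dots,\mathbf h_R],$$

whose coefficients lie in $\mathbb F_1$. If $C\ne0$, then $[\mathbf P_1]$ is algebraic over $\mathbb F_1$. Since the derivatives of $\mathbf h_1$ span $\mathbb F^I/E$, the claim follows.

Suppose instead that, for a non-thin set of $(\theta_1,\theta_3,\dots,\theta_R)$, some complex $\Gamma$ gives $C=0$. This is a linear system for $\Gamma$, so it has a holomorphic solution near a generic point. Fix $\theta_3,\dots,\theta_R$ and solve

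$$\ddot\theta=\Gamma_\theta(\dot\theta),\qquad\theta(0)=\theta_1,\qquad\dot\theta(0)=\xi .$$

Along the solution, $\det[\mathbf h,\dot{\mathbf h},\ddot{\mathbf h},\mathbf h_3,\dots,\mathbf h_R]=0$. At a generic frequency, the Wronskian criterion shows that $\mathbf h$ stays in a two-dimensional subspace modulo $\mathbf h_3,\dots,\mathbf h_R$. With $\theta_2=\theta(1)$ we obtain $\partial_\xi\mathbf h_1\in\Lambda$. The map $\xi\mapsto\theta(1)$ is a local biholomorphism at $0$, so a generic small $\xi$ gives a generic tuple. Then $m<n$, contrary to (A). This proves the claim.

Now fix $I$ generic channels as a basis, and let $E$ run over the spans of $I-2$ of them. We obtain one finitely generated field over which the ratios of a generic channel are algebraic. In case (B) they lie in this field, and Lemma II.3(b) completes the proof.

*Step 2: in case (A), the branch locus does not move.* We may replace the fixed field by a purely transcendental subfield $\mathbb F_0=\mathbb C(x_1,\dots,x_k)$. Let $\mathbb L_\theta$ be the finite extension of $\mathbb F_0$ generated by the ratios $h^{(i)}(\theta)/h^{(1)}(\theta)$.

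For each ratio, the existence of a polynomial equation with given degrees in the ratio and in $x$ is a rank condition. One of these countably many conditions holds on a non-thin set, and hence generically. Choose one with least degree in the ratio. Lemma II.1(a) then provides a generically minimal polynomial, with coefficients in $\mathbb C[x]$ that have bounded degree and are holomorphic in $\theta$.

Let $\Delta_\theta\in\mathbb C[x]$ be the product of the leading coefficients and discriminants of these polynomials. Their splitting field is unramified at every prime that does not divide $\Delta_\theta$. Let $\Delta_*$ be the product of the primes that divide all $\Delta_\theta$.

Fix a generic $\theta_1$ in the range of (4). Suppose that $\mathbb L_{\theta_1}$ ramifies at a prime $\pi\nmid\Delta_*$. Then some element $\sigma$ of an inertia group at $\pi$ moves $[\mathbf h_1]$. Since $\partial\phi/\partial\theta_2$ is invertible, for generic $\theta_2,\dots,\theta_R$ the prime $\pi$ divides none of $\Delta_{\theta_0},\Delta_{\theta_2},\dots,\Delta_{\theta_R}$. So $\sigma$ fixes the corresponding $R$ points, which span $\Lambda$. It follows that $\sigma[\mathbf h_1]$ lies in $\Lambda$, after extension of scalars. This is impossible, because generic $\mathbf h_2,\dots,\mathbf h_R$ complete the two points $[\mathbf h_1]$ and $\sigma[\mathbf h_1]$ to a basis.

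By purity of the branch locus [10], $\mathbb L_{\theta_1}$ thus defines a finite unramified cover of $\mathbb C^k\setminus\{\Delta_*=0\}$. The fundamental group of this variety is finitely generated, so there are only countably many such subfields of $\mathbb F$. One of them occurs for a non-thin set of $\theta_1$, and Lemma II.3(b) gives $\ell<\infty$. ∎

**Lemma III.7.** *If $R=I-1$, $\nu\ge2$ and $\ell<\infty$, every aligned model has a normalization.*

*Proof.* By Lemma II.3(a) we may assume that $\mathbf h$ takes values in a finite-dimensional space $U$. The entries of the vectors in $U$ generate the function field of a smooth projective variety $B$.

Define the divisor of a vector of rational functions by taking the least order of its entries along each prime divisor. It depends only on the complex span of the entries. Hence $T_1=fT_2$ implies

$$\operatorname{div}f=\operatorname{div}\mathbf P_1-\operatorname{div}\mathbf P_2\quad\text{on }B.\tag{10}$$

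Let $Y$ be the smooth part of the Zariski closure of the points $(\mathbf h(\theta),\partial\mathbf h(\theta))\in U^{d+1}$. It is irreducible, and generic tuples avoid any given proper subvariety of $Y^R$. Regard $\mathbf P_1$ as a vector of rational functions of $(y_1,\dots,y_R,b)\in Y^R\times B$. We claim that each component $D$ of its divisor involves at most one $y_r$.

If $D$ involves none of $y_2,\dots,y_R$, there is nothing to prove. Suppose that it involves $y_R$, and fix general $y_1,\dots,y_{R-1},b$. The values $[\mathbf h(b)]$ sweep out a nondegenerate variety of dimension at least two. By Theorem II.4(a), the span $E$ of $\mathbf h_1(b),\dots,\mathbf h_{R-1}(b)$ is therefore a general subspace of codimension two.

The derivatives of $\mathbf h_1$ at $b$ span $\mathbb C^I/E$. Thus $\mathbf P_1=0$ exactly when $\mathbf h_R(b)\in E$. Since $E$ is general, the condition $\mathbf h_R(b)\in E\setminus\{0\}$ has codimension two in $Y$. So $D$ is a component of $\{\mathbf h_R(b)=0\}$, which proves the claim.

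By symmetry in $y_2,\dots,y_R$, there are divisors $G'$ and $G''$ on $Y\times B$ such that

$$\operatorname{div}\mathbf P_1=G'(y_1)+\sum_{r\ge2}G''(y_r).$$

Exchanging $y_1$ and $y_2$ gives $\operatorname{div}\mathbf P_2$. Put $G=G'-G''$ and restrict to a generic tuple. Then (10) becomes

$$\operatorname{div}f=G(\theta_1)-G(\theta_2).\tag{11}$$

Let $g(\theta)$ be $f$ with second argument $\theta$ and the other arguments fixed at generic values. By (11), $f$ and $g(\theta_2)/g(\theta_1)$ have the same divisor on the projective variety $B$. They differ by a complex factor, so $g\mathbf h$ is a normalization. ∎

The proof also shows that every component of $G(\theta)$ that moves with $\theta$ lies in the zero set of $\mathbf h(\theta)\wedge\partial\mathbf h(\theta)$. Indeed, on such a component either $\mathbf h$ vanishes, or $\mathbf P_1$ vanishes for all choices of the other channels.

**Lemma III.8.** *If $R=I-1$, $\nu=1$ and the model is ambiguous, then $\ell=n+R$ or the model is exceptional.*

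*Proof.* Modulo $\mathbb F\mathbf h_1$, the derivatives of $\mathbf h_1$ lie on one $\mathbb F$-line, and this line injects into $\mathbb F^I/\Lambda$. So $m=n$ and case (A) holds.

Fix generic $\theta_3,\dots,\theta_R$ and project from their channels. At a generic frequency $\omega$, neighborhoods of $\theta_1,\theta_2,\theta_0$ are mapped onto three arcs in $\mathbb P^2$. The image of $\Lambda$ is a line. It meets the arcs at distinct points because $f_1f_2\ne0$, and transversally because $T_r\ne0$. Thus the arcs define a web $\mathcal W_\omega$.

Restrict $\theta_1,\theta_2,\theta_0$ to slices, and identify the slices by fixing one argument of $\phi$ at its base value. Then $\phi$ becomes a local multiplication with a two-sided unit on an $n$-dimensional germ $Q$. In the same way, $\mathcal W_\omega$ becomes a multiplication on a one-dimensional germ $Q_\omega$. Evaluation at $\omega$ is a homomorphism $t_\omega:Q\to Q_\omega$, whose differential is proportional to $\mathbf P_1(\omega)$.

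Suppose that $n\ge2$, and take $n+1$ generic frequencies. Any $n$ of the differentials are independent. The first $n$ homomorphisms therefore identify $Q$ with a product, and the last one restricts to an isomorphism on each factor. Applying it to the first two factors gives the identity $(ab)(a'b')=(aa')(bb')$ in $Q_{\omega_{n+1}}$. By the Eckmann–Hilton argument [8], this multiplication is commutative and associative. It is a one-dimensional local Lie group, so $\mathcal W_\omega$ is hexagonal for generic $\omega$.

If $n=1$, all $\mathcal W_\omega$ are linearizations of one web. Suppose that it is non-hexagonal for a non-thin set of $(\theta_3,\dots,\theta_R)$. By Theorem II.5(b) and analytic continuation, the cross-ratio of four channels modulo $I-2$ further channels takes finitely many values as $\omega$ varies. Hence it does not depend on $\omega$. This analytic identity holds on a non-thin set, and therefore generically. In a projective frame formed by $I+1$ generic channels, the coordinate ratios of a channel are such cross-ratios. Hence $\ell=I=n+R$.

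In all remaining cases, Theorem II.5(a) puts the projected steering directions on a cubic. Their Zariski closure is irreducible, is not a line and contains three distinct collinear points. So it has degree exactly three. Lying on a conic or a cubic is a rank condition, and therefore this conclusion holds for generic $(\omega,\theta_3,\dots,\theta_R)$. By Theorem II.4(b), the closure before projection is a curve of degree $3+(R-2)=I$. ∎

### G. Proof of Theorem III.1

By Lemmas III.3–III.8, an ambiguous model that satisfies the hypothesis of the theorem has $\ell\le n+R$. Part (i) now follows from Proposition III.2.

Suppose that $\ell\le n+R$, and take $\mathbf u:\Theta\to U$ with $\dim U=\ell$. The values of $\mathbf u$ span $U$, by minimality of $\ell$. The vector $\mathbf u_1$ and its derivatives span at least $n+1$ complex dimensions. Together with generic $\mathbf u_2,\dots,\mathbf u_R$ they therefore span $U$. Hence every $T_r$ is the image of $U$ modulo $\Lambda$. In particular, $\mathbf u$ is a normalization and $m\le\ell-R$. If $\ell<n+R$, then $m<n$, and Proposition III.2(a) gives (ii).

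In case (iii), Lemma III.4 gives $m=n$ and $\dim X=n$. By Theorem II.4(a), generic points $[\mathbf u_1],\dots,[\mathbf u_R]$ span a general linear space of codimension $n$. It meets $X$ in $\deg X\ge R$ points in general position. These points avoid any given proper subvariety of $X$, so they all come from nonzero channels.

If $\deg X>R$, every other choice of $R$ of these points spans $\Lambda$ and yields another decomposition. If $\deg X=R$, case (A) is impossible, since by Lemma III.4 it would produce an additional intersection point. The model is then not ambiguous, and Proposition III.2 applies. ∎

## IV. Applications in Array Processing

### A. Coherent channels and widely separated arrays

We first return to the two models of [18] that use only space and time diversity. In both, the spatial vectors are free and the temporal responses are free polynomials of degree less than $L$ in $z=e^{-j\omega}$.

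*1) Coherent channels:* Here $\mathbf h=\sum_{p=1}^P\mathbf a_pb_p(z)$, with $2\le P<\min(I,L)$. Put $c=(I-P)(L-P)$.

*2) Widely separated arrays:* Here $\mathbf h$ stacks $N\ge2$ blocks $\mathbf a_ib_i(z)$ of heights $I_i\ge2$, and $L\ge2$. Put $c=(I-N)(L-1)$.

**Proposition IV.1.** *In either model, a mixture (1) of $R\ge2$ sources is generically unique for large $K$ if and only if $R\le\min(I-1,c)$.*

*Proof.* The tap vectors form a nondegenerate cone of codimension $c$ in $\mathbb C^{IL}$. A generic channel has degree $L-1$ and no zeros, so $n=IL-1-c$. Also $\nu=I-1\ge2$, so the models are not exceptional.

If $\ell\ge n+I$, then $\ell\le IL$ gives $c\ge I-1$, and Theorem III.1(i) proves the claim.

Otherwise the map $\mathbf u=g\mathbf h$ of Section III-G is a normalization for $R=I-1$. For generic parameters, $\mathbf h\wedge\partial\mathbf h$ has no zeros in $z$, since the spatial vectors can change any steering direction. By (11) and the remark after Lemma III.7, $\mathbf h$ is itself normalized. Hence $g(\theta_1)\sim g(\theta_2)$ and $\ell=IL$.

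Only the boundary case $R=c+1$ remains, and we must show that $\deg X>c+1$. A variety of minimal degree $c+1$ lies on a quadric [12], but no quadric contains all matrices of rank two. This settles the first model. In the second, $X$ is a join of varieties of codimensions $c_i=(I_i-1)(L-1)$ in independent subspaces. Its degree is at least $\prod_i(c_i+1)>c+1$. ∎

For $P=L-1$ the limit is $I-P$, which agrees with the values in [18, Table II]. For $L=5$, $P=2$ and $I=8$ the limit is $7$, where that table, computed for a window of 80 time samples, gives $5$. These FIR limits can also be reached by combining [1] with the classical trisecant lemma. The next examples are outside the scope of that approach.

### B. Channels without low-rank structure

**Proposition IV.2.** *Fix a nonzero filter $\lambda$ and a nonconstant holomorphic function $\psi$ on $\Omega$. Suppose that, for uncountably many $\tau$, the model contains a channel with $h^{(2)}/h^{(1)}\sim\lambda e^{\tau\psi}$. Then $\ell=\infty$. If $\nu\ge2$, then (1) is generically unique for $2\le R\le I-1$ and $K>nR$.*

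*Proof.* Infinitely many of these $\tau$ are linearly independent over $\mathbb Q$. The corresponding functions $e^{\tau\psi}$ are algebraically independent. Apply Lemma II.3(b) and Theorem III.1(i). ∎

For $I\ge3$ the proposition covers the following models, in which all gains are unknown.

- Coherent channels with off-grid delays: $\mathbf h=\sum_{p=1}^P\mathbf a_pe^{-j\omega\tau_p}$, for any fixed $P\ge2$. This includes $P\ge I$, where the channel has no spatial rank deficiency.
- Multipath channels with separate delays at each sensor: $h^{(i)}=\sum_{p=1}^Pa_{ip}e^{-j\omega\tau_{ip}}$. For $P=1$ this is the model of [13] with continuous shifts.
- Diffusive channels $h^{(i)}=a_ie^{-\tau_i\sqrt{j\omega}}$, and images under Gaussian blur, $h^{(i)}=a_ie^{-\tau_i(\omega_1^2+\omega_2^2)}$.

The hypotheses survive enlargement of the model. Every analytic model on the same sensors that contains one of these families is therefore generically identifiable up to $I-1$ sources, for any finite number of additional parameters.

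### C. An exceptional array

The exception in Theorem III.1 cannot be removed. For $I\ge3$, let

$$\mathbf h(\tau,\omega)=[\,z,\ z^2,\ \dots,\ z^{I-1},\ 1+(-1)^Iz^I\,]^T,\qquad z=e^{-j\omega\tau}.$$

This is a uniform linear array of $I+1$ elements whose two end elements share one output. It has $n=\nu=1$, and $\ell=\infty$ by Proposition IV.2. Its steering directions trace a nodal curve of degree $I$.

If $z_1\cdots z_I=1$, the polynomial $\prod_i(z-z_i)$ is a linear combination of the entries of $\mathbf h$. The $I$ steering vectors are then linearly dependent. For $R=I-1$, the delay $\tau_0=-(\tau_1+\cdots+\tau_R)$ therefore gives an extra channel. Generically it can replace any one of the true channels, however many frequencies are observed.

## V. Conclusion

Outside one explicit exceptional class and the boundary case $\ell=n+R$, generic identifiability of an analytic convolutive model is decided by the inequality (2). The only obstructions are too few sensors and a channel family that, up to scalar filters, has small codimension in a linear space. When the model is identifiable, a rank test determines the required number of frequencies to within one.

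The results concern noiseless data and a known model shared by all sources, and they do not provide an efficient algorithm. We have not classified the exceptional models at $R=I-1$, and for nonpolynomial models we have not decided the boundary case.
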